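# Two Windows: A Short Proof of the Characterization of Relative Position Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention can encode position by transforming query features and key features separately. Chen (2021) proved that the resulting scores depend only on relative position exactly when they are generated by the powers of one invertible matrix. That proof uses two inductive lemmas. Shorter proofs follow from classical realization theory, through an invariant space of sequences or a linear recurrence. In this paper, we reduce the argument to one observation: two long windows of query matrices, one position apart, have the same row space. The invertible matrix taking one window to the other is the required generator. The proof takes three sentences, needs no extra hypothesis and has no case distinction. We also write the generator down explicitly, so that no outside result is needed.

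## 1 Introduction

Performer (Choromanski et al., 2020) and related models (Katharopoulos et al., 2020) run in linear time because they never form the attention matrix. A natural position encoding for such a model multiplies the query feature at position $i$ by a matrix $\mathbf M_i$, and the key feature at position $j$ by a matrix $\mathbf N_j$. The encoding is relative if $\mathbf M_i^\top\mathbf N_j$ is determined by $i-j$.

The theorem behind PermuteFormer (Chen, 2021, Proposition 1) says that every such product equals $\mathbf R^\top\mathbf P^{j-i}\mathbf Q$ with $\mathbf P$ invertible. This is easy for square invertible $\mathbf M_i$ and $\mathbf N_j$. In general, however, the factors need not follow any pattern. For example, $\mathbf M_i=(1,0)^\top$ and $\mathbf N_j=(1,a_j)^\top$ give a relative encoding for every sequence $(a_j)$. Chen removes such unused directions by one induction, and enlarges the remaining matrices to invertible ones by another.

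In this paper, we leave all the redundancy in place. We stack consecutive matrices $\mathbf M_i^\top$ into a long window. Sliding the window by one position does not change its row space, so it amounts to multiplication by an invertible matrix $\mathbf P$. This holds for any sequence of matrices. For a relative encoding, moving the queries back is the same as moving the key forward, and the theorem follows.

**Contributions.**

- We give a proof of Chen's theorem, in full generality, that only compares two finite matrices.
- We give an explicit generator, computed from the query matrices alone by solving one linear system.
- We compare the proof step by step with the original and with the two shortest classical arguments we know.

## 2 Related Work

**Relative Position Encoding.** The theorem is due to Chen (2021). Later characterizations use additional assumptions. Qin et al. (2023) take $\mathbf M_i=\mathbf N_i$ square, with product equal to the identity at distance zero. Schenck et al. (2025) treat continuously differentiable square encodings that equal the identity at the origin. For continuous positions, Puranik (2026) organizes encodings by one-parameter matrix groups, and Zhang (2026) studies the Jordan blocks arising there.

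**Realization Theory.** The blocks $\mathbf M_i^\top\mathbf N_j$ form a Toeplitz matrix of finite rank. The theorem is therefore a two-sided version of results of Kronecker (1881) and Ho and Kalman (1966); see Kalman et al. (1969, Chapter 10). It is also an instance of the fact that a function on a group is a matrix coefficient when its translates span a finite-dimensional space (see, e.g., Froehlich, 2012). These two viewpoints give the baselines in §4.

**Sources of the Ingredients.** Comparing a block matrix with its shifted copy is a standard device (Ho and Kalman, 1966; Silverman, 1971; Kung, 1978). It is usually applied to a Hankel matrix or to a full-rank factor of one. We apply it to the given, unreduced query matrices, and obtain invertibility from row equivalence. Our explicit generator is a block companion matrix. The way it is made invertible is familiar from nonsingular shift registers (Golomb, 1967) and Feistel ciphers. Only the arrangement of these ingredients is claimed here.

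## 3 Methods

We first recall the setting and the theorem, and then give the argument.

### 3.1 Relative Position Encoding for Linear Attention

With a feature map $\boldsymbol\phi$, the similarity of a query $\mathbf q_i$ and a key $\mathbf k_j$ is

$$
\mathrm{sim}(\mathbf q_i,\mathbf k_j)=\boldsymbol\phi(\mathbf q_i)^\top\,\mathbf M_i^\top\mathbf N_j\,\boldsymbol\phi(\mathbf k_j).
$$

**Property 1 (Relative).** The product $\mathbf M_i^\top\mathbf N_j$ is determined by $i-j$. Equivalently,

$$
\mathbf M_i^\top\mathbf N_{j+1}=\mathbf M_{i-1}^\top\mathbf N_j\qquad\text{for all } i,j\in\mathbb Z. \tag{1}
$$

**Proposition 1 (Chen, 2021).** *Matrices $\mathbf M_i\in\mathbb R^{l\times m}$ and $\mathbf N_j\in\mathbb R^{l\times n}$, indexed by $i,j\in\mathbb Z$, have Property 1 if and only if*

$$
\mathbf M_i^\top\mathbf N_j=(\mathbf P^{-i\top}\mathbf R)^\top(\mathbf P^j\mathbf Q)\qquad\text{for all } i,j\in\mathbb Z \tag{2}
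$$

*holds for some integer $l'$, some $\mathbf R\in\mathbb R^{l'\times m}$ and $\mathbf Q\in\mathbb R^{l'\times n}$, and some invertible $\mathbf P\in\mathbb R^{l'\times l'}$.*

Here $\mathbf P^{-i\top}=(\mathbf P^{-i})^\top$, so the right side of Equation 2 is $\mathbf R^\top\mathbf P^{j-i}\mathbf Q$. This settles the "if" direction.

### 3.2 Two Windows

Recall from Gaussian elimination that two matrices with the same size and the same row space differ by an invertible left factor. The "only if" direction now takes three sentences.

> For large $d$, the two windows
> $$\mathbf A=[\mathbf M_{-d},\dots,\mathbf M_{d-1}]^\top,\qquad \mathbf B=[\mathbf M_{-d+1},\dots,\mathbf M_{d}]^\top$$
> have the same row space, namely the span in $\mathbb R^l$ of the rows of all the $\mathbf M_i^\top$, so $\mathbf A=\mathbf P\mathbf B$ with $\mathbf P$ invertible.
>
> Equation 1 gives $\mathbf B\mathbf N_{j+1}=\mathbf A\mathbf N_j=\mathbf P\mathbf B\mathbf N_j$, and hence $\mathbf B\mathbf N_t=\mathbf P^t\mathbf B\mathbf N_0$ for all $t\in\mathbb Z$.
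>
> Therefore $\mathbf M_i^\top\mathbf N_j=\mathbf M_0^\top\mathbf N_{j-i}=\mathbf R^\top\mathbf P^{j-i}\mathbf Q$, where $\mathbf Q=\mathbf B\mathbf N_0$ and $\mathbf R^\top$ selects the block $\mathbf M_0^\top$ of $\mathbf B$.

Even the fact about elimination can be dropped. The windows share all but one block, so $\mathbf P$ can be written down directly. Appendix A gives the complete proof in that form.

### 3.3 Size of the Generator

The construction gives $l'=2dm$. Proposition 1 places no bound on $l'$, although Chen's proof implicitly gives $l'\le l$. If that bound is wanted, one restriction recovers it afterwards (Appendix B).

## 4 Comparison

### 4.1 Baselines

Besides the original proof, we consider two classical arguments, adapted here to Proposition 1. Write $\mathbf F_t=\mathbf M_0^\top\mathbf N_t$.

**Translates.** Let $V$ be the span of the sequences $v_{j,\mathbf x}=(\mathbf M_i^\top\mathbf N_j\mathbf x)_{i\in\mathbb Z}$. It lies in the image of $\mathbf y\mapsto(\mathbf M_i^\top\mathbf y)_{i\in\mathbb Z}$, so it has finite dimension. The shift $S$ takes $v_{j,\mathbf x}$ to $v_{j+1,\mathbf x}$, so it restricts to a bijection of $V$. Then $\mathbf F_t$ is the composite of $\mathbf x\mapsto v_{0,\mathbf x}$, the power $S^t$, and evaluation at $0$. A basis of $V$ turns these three maps into matrices.

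**Recurrence.** Take a linear dependence among the $\mathbf N_j$, and trim it so that its extreme coefficients $c_0$ and $c_e$ are nonzero. Multiplying by the $\mathbf M_i^\top$ gives $\sum_{k=0}^e c_k\mathbf F_{t+k}=\mathbf 0$ for all $t$. If $e=0$, every $\mathbf F_t$ vanishes. Otherwise, divide by $c_e$ and stack $e$ consecutive values of $\mathbf F$. A block companion matrix advances this stack, and it is invertible because $c_0\ne0$. Iterate, and read off one block.

### 4.2 Results

All four proofs end by iterating a one-step relation. The table lists what each must do to reach that relation.

| Proof | Work before iterating |
|---|---|
| Chen (2021) | Reduce the dimensions by an induction with three cases; enlarge to square matrices by a second induction; solve for the generator. |
| Translates | Build a space of infinite sequences; bound its dimension; show that the shift restricts to a bijection; pass to coordinates. |
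| Recurrence | Find and trim a dependence; transfer it to the products; treat the degenerate case; build a companion matrix and check that it is invertible. |
| Two windows | Observe that two matrices have the same row space; apply Equation 1. |

**Simplicity.** The baselines first use Property 1 to construct a shift-invariant object, and then extract $\mathbf P$ from it. Our proof omits that construction, because $\mathbf P$ exists before Property 1 or the keys are mentioned. In particular, one pair $(\mathbf P,\mathbf R)$ serves every key sequence compatible with the given queries.

**Limitations.** The classical arguments are already short, so the saving over them is much smaller than the saving over the original proof. The argument by translates also gives the least possible $l'$ and works on any group. Neither feature is part of Proposition 1, and the window argument does not provide them.

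## 5 Conclusions

Chen's characterization follows from the row equivalence of two overlapping windows of query matrices. The given matrices need not be reduced or completed, and no space of sequences is required. Property 1 serves only to convert a slide of the window into a step of the key.

## A Proof of Proposition 1

*Proof.* $(\Leftarrow)$ The right side of Equation 2 equals $\mathbf R^\top\mathbf P^{j-i}\mathbf Q$.

$(\Rightarrow)$ Let $\mathbf W=[\mathbf M_{-d+1},\dots,\mathbf M_{d-1}]^\top$, with $d\ge1$ chosen to maximize its rank, which is at most $l$. The rows of $\mathbf W$ then span the rows of every $\mathbf M_i^\top$, so $\mathbf M_{-d}^\top-\mathbf M_d^\top=\mathbf C\mathbf W$ for some matrix $\mathbf C$. Thus

$$
\begin{bmatrix}\mathbf M_{-d}^\top\\ \mathbf W\end{bmatrix}
=
\underbrace{\begin{bmatrix}\mathbf C&\mathbf I_m\\ \mathbf I_{(2d-1)m}&\mathbf 0\end{bmatrix}}_{\mathbf P}\;
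\underbrace{\begin{bmatrix}\mathbf W\\ \mathbf M_d^\top\end{bmatrix}}_{\mathbf B}.
$$

The matrix $\mathbf P$ is invertible, since exchanging its block rows makes it triangular with unit diagonal. The left side is $\mathbf B$ with every position lowered by one, so Equation 1 gives

$$
\mathbf B\mathbf N_{j+1}=\mathbf P\mathbf B\mathbf N_j\qquad\text{for all } j\in\mathbb Z. \tag{3}
$$

Let $\mathbf Q=\mathbf B\mathbf N_0$, and let $\mathbf R^\top$ select the $d$-th of the $2d$ blocks of $\mathbf B$, so that $\mathbf R^\top\mathbf B=\mathbf M_0^\top$. Iterating Equation 3 forwards or backwards from $0$, we get

$$
\mathbf M_i^\top\mathbf N_j=\mathbf M_0^\top\mathbf N_{j-i}=\mathbf R^\top\mathbf B\mathbf N_{j-i}=\mathbf R^\top\mathbf P^{j-i}\mathbf Q. \qquad\blacksquare
$$

## B Reducing the Dimension

This appendix is not needed for Proposition 1. It shows that one may also require $l'\le l$.

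Let $U$ be the span of the columns of all the $\mathbf B\mathbf N_j$. It lies in the column space of $\mathbf B$, so $\dim U\le l$. Equation 3 gives $\mathbf PU=U$. If $U=\{\mathbf 0\}$, all the products vanish, and we may take $\mathbf P=\mathbf I_l$ with $\mathbf R$ and $\mathbf Q$ zero.

Otherwise, let the columns of $\mathbf E$ be a basis of $U$. Then $\mathbf Q=\mathbf E\mathbf Q'$ for some $\mathbf Q'$, and $\mathbf P\mathbf E=\mathbf E\mathbf P'$ for an invertible $\mathbf P'$. Hence

$$
\mathbf R^\top\mathbf P^t\mathbf Q=(\mathbf E^\top\mathbf R)^\top(\mathbf P')^t\,\mathbf Q'\qquad\text{for all } t\in\mathbb Z,
$$

which gives Equation 2 with $l'=\dim U\le l$. $\blacksquare$
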